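\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Scan}{\textsc{Scan}}
\newcommand{\Pick}{\textsc{Pick}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\md}{\operatorname{mid}}

\title{Private Isotonic Regression and Interior Points:\\ Optimal rates under approximate privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Fitting a monotone function to sensitive data is a basic task, used for example to calibrate a classifier. Under pure differential privacy its cost grows with the logarithm of the domain size $m$. Approximate privacy allows a far slower growth, but the optimal rate has not been known, even for the simpler task of finding a point between the smallest and the largest input.

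In this paper we determine both rates. For every convex Lipschitz loss and $\delta\le 1/n$, we give a polynomial-time $(\eps,\delta)$-private algorithm for isotonic regression with excess empirical risk $O(L\log(1/\delta)/(\eps n))$. Here $L\le\log^* m$ is the number of logarithms needed to bring $m$ down to $1/\delta$. The bound holds with probability one, and it is optimal up to a universal constant when $1/m\le\delta\le n^{-2}$ and $\delta$ is below an absolute constant. The main step is an algorithm that finds an interior point from $O(L\log(1/\delta)/\eps)$ inputs, which is also optimal. It improves the bound of Cohen, Lyu, Nelson, Sarl\'os and Stemmer (STOC 2023) by a factor of $\log(1/\delta)$. The improvement carries over to private learning of thresholds and axis-parallel boxes.

\section{Introduction}

Isotonic regression finds the nondecreasing function that best fits a set of labeled points \cite{ayer}. In machine learning it is a standard way to turn the scores of a classifier into probabilities \cite{ze02}, and it contains the choice of a decision threshold as a special case. The fitted function jumps at the scores of individual records, so publishing it can disclose those records. Differential privacy \cite{dmns,dkmmn} prevents such disclosure at some cost in accuracy.

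One approach is to require pure $\eps$-differential privacy. Ghazi, Kamath, Kumar and Manurangsi \cite{gkkm} studied isotonic regression in this model. For $n$ records on an ordered domain of size $m$, they obtained excess empirical risk $O(\log m\,(1+\log^2(\eps n))/(\eps n))$ and showed that the factor $\log m$ is necessary. Thus the error grows linearly with the number of bits in a score.

The other approach is approximate, or $(\eps,\delta)$, privacy. Here the dependence on $m$ is governed by the \emph{interior point problem}: given $n$ elements of the domain, output an element that lies between the smallest and the largest. Bun, Nissim, Stemmer and Vadhan \cite{bnsv} showed that this problem also captures proper learning of thresholds and the release of a distribution function. They proved that it needs $\Omega(\log^* m)$ points, and Alon et al.\ \cite{almm} extended this bound to improper learning. Upper bounds have been improved several times, as Table~\ref{tab:bounds} shows. Each of the earlier bounds is superlinear in $\log^* m$ or in $\log(1/\delta)$. The last of them is, to our knowledge, the best available bound that is nearly linear in $\log^* m$.

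\begin{table}[h]
\centering
\caption{Number of points that suffice to find an interior point. Earlier bounds omit factors of lower order.}
\label{tab:bounds}
\smallskip
\begin{tabular}{ll}
\toprule
Beimel et al.\ \cite{bns}, Bun et al.\ \cite{bnsv} & $2^{O(\log^* m)}\log(1/\delta)/\eps$\\
Kaplan et al.\ \cite{klmns} & $(\log^* m)^{1.5}\log^{1.5}(1/\delta)/\eps$\\
Cohen et al.\ \cite{clnss} & $\log^* m\cdot\log^{2}(1/\delta)/\eps$\\
This paper & $\log^* m\cdot\log(1/\delta)/\eps$\\
\bottomrule
\end{tabular}
\end{table}

Existing tools already give an iterated logarithm for isotonic regression: one can compute private quantiles and then run the algorithm of \cite{gkkm} on them. This inherits the extra $\log(1/\delta)$ of \cite{clnss} and adds powers of $\log n$. Our objective is to remove all of these losses and to find the minimax rate of both problems up to a constant.

Our interior point algorithm follows the recursion of \cite{bnsv,klmns,clnss}. It places the data in a binary tree, recurses on depths, and reserves a few extreme elements, called slices, to translate the answer back. Cohen et al.\ \cite{clnss} gave the slices random sizes, so that runs on neighboring data sets can be coupled to coincide. In their scheme the noise also decides whether the differing record enters a slice. Each attempt at coupling can therefore fail, and their analysis pays for about $\log(1/\delta)$ slices. We keep the size of a slice fixed and \emph{discard} a random number of elements just behind it. Then only one slice is ever affected. We also replace the heavy path of \cite{klmns,clnss} by the common ancestors of sliding windows, a multiset that changes by at most one element when a record is added.

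For regression, we use interior points to build bins of nearly equal frequency. Such bins are familiar in calibration \cite{ze01}, and Naeini, Cooper and Hauskrecht \cite{nch} showed that $B$ of them cost only $O(1/B)$ in area under the ROC curve. We use the analogous fact for each level set of a monotone function. We then choose the level sets in one sweep, arranged so that any record affects at most four rounds.

Section~\ref{sec:notation} fixes the notation and recalls two tools. Section~\ref{sec:theorems} states three theorems and proves the first. Section~\ref{sec:methods} describes the regression algorithm, and Section~\ref{sec:further} derives results on calibration and learning. Section~\ref{sec:conclusion} concludes. The remaining proofs are in Appendix~\ref{sec:appendix}.

\section{Notations and Assumptions}
\label{sec:notation}

A data set is a multiset of records. Two distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for every event $E$. An algorithm on $n$ records is \emph{$(\eps,\delta)$-private} if replacing one record always gives $(\eps,\delta)$-indistinguishable outputs. We use the following throughout.

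\begin{itemize}
\item $X=\{0,\dots,m-1\}$ is the domain, with $m\ge2$.
\item $n\ge3$ is the number of records, $0<\eps\le1$, and $0<\delta\le1/n$. A larger $\delta$ can be replaced by $1/n$.
\item $\log$ has base two, and $\log^{(i)}$ is its $i$-fold iterate.
\item $L=\min\{i\ge1:\log^{(i)}m\le1/\delta\}$. In particular $L\le\log^* m$.
\item $\Delta=L\ln(1/\delta)/\eps$ is the rate that we will prove optimal.
\item $\eps_0=\eps/34$ and $\delta_0=\delta/100$ are the privacy parameters of a single step.
\item $\kappa=\lceil(6/\eps_0)\ln(15/(\delta\delta_0))\rceil$ is the accuracy of a single step.
\item $n_0=24\kappa L$. Note that $\kappa=O(\ln(1/\delta)/\eps)$ and $n_0=O(\Delta)$.
\end{itemize}

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. In running times, an arithmetic operation, an evaluation of the loss, and a draw of a noise variable each count as one step.

\subsection{Accuracy Measures}

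An \emph{interior point} of a multiset $D$ in $X$ is an integer $y$ with $\min D\le y\le\max D$.

In isotonic regression a record is a pair $(x,y)$ with $x\in X$ and an arbitrary label $y$. A loss $\ell(a,y)$ is \emph{admissible} if it is convex and $1$-Lipschitz in $a\in[0,1]$ for every $y$. Examples with $y\in[0,1]$ are the absolute loss $|a-y|$, the squared loss $(a-y)^2/2$, and the quantile losses. The \emph{excess risk} of a nondecreasing $f:X\to[0,1]$ is
\[
\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)-\min_{f'}\frac1n\sum_{i=1}^n\ell(f'(x_i),y_i),
\]
where the minimum is over nondecreasing $f':X\to[0,1]$.

\subsection{Privacy Tools}

Call two distributions \emph{$k$-close} if they are $(k\eps_0,ke^{k\eps_0}\delta_0)$-indistinguishable. Closeness is preserved by post-processing and by mixtures. The parameter $k$ adds along chains of distributions and under adaptive composition \cite{dr}. Since $34e<100$, distributions that are $34$-close are $(\eps,\delta)$-indistinguishable.

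Our algorithms use $n$ as a public parameter and accept any data set of size at most $n$. We analyze the insertion of one record. A replacement is a deletion followed by an insertion, so it doubles $k$.

The first tool charges only for the steps on which two processes differ. Related accounting appears in \cite{kms,clnss}.

\begin{lemma}
\label{lem:comp}
Consider two processes that generate finite transcripts step by step. Suppose that after every history, the two laws of the next step are $(\eps_0,\delta_0)$-indistinguishable. Suppose also that along every complete transcript that has positive probability under either process, these laws are unequal at no more than $k$ steps. Then the transcripts are $k$-close.
\end{lemma}

The second tool is the sparse vector technique \cite{dnrrv,dr} with bounded noise. Given numbers $q_1,q_2,\dots,q_r$ and a threshold $T$, the procedure \Scan{} draws independent $\nu_0,\dots,\nu_r$ from the Laplace distribution of scale $3/\eps_0$, conditioned on $|\nu_i|<\kappa/2$. Query $i$ \emph{fires} if $q_i+\nu_i\ge T+\nu_0$. The procedure returns the first index that fires, or $\bot$ if there is none. By construction,
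\begin{equation}
\label{eq:scan}
q_i\le T-\kappa\ \text{ never fires},\qquad q_i\ge T+\kappa\ \text{ always fires}.
\end{equation}

\begin{lemma}
\label{lem:scan}
Suppose $|q_i-q_i'|\le1$ for all $i$, and at most $4/\delta$ indices have $\max\{q_i,q_i'\}>T-\kappa$. Then the outputs of \Scan{} on $q$ and on $q'$ are $(\eps_0,\delta_0)$-indistinguishable.
\end{lemma}

Both lemmas are standard, and we prove them in Appendix~\ref{app:tools}.

For a multiset $E$ in a finite universe, $\Pick(E)$ runs \Scan{} with $T=\kappa$ on the multiplicities of the elements, taken in a fixed order. By \eqref{eq:scan} it returns a member of $E$ or $\bot$, and it returns a member whenever some multiplicity is at least $2\kappa$. Only members of $E$ need to be examined.

\section{Optimal Rate Theorems}
\label{sec:theorems}

We prove three theorems. The first two give algorithms for the two problems, and the third shows that neither can be improved.

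\begin{theorem}
\label{th:ip}
If $n\ge n_0$, there is an $(\eps,\delta)$-private algorithm that always returns an interior point of its input. It runs in time polynomial in $n$ and $\log m$.

More precisely, the algorithm accepts every multiset of at most $n$ points and is correct on those with at least $n_0$ points. Its outputs on inputs that differ by one insertion are $4$-close.
\end{theorem}

The proof rests on two lemmas. Write $E\preceq E'$ if the multiset $E'$ equals $E$ or is obtained from $E$ by inserting one element. A map on multisets is \emph{stable} if it preserves $\preceq$. For example, applying a fixed function to each element is stable.

\begin{definition}[buffered slicing]
Let $E$ be a multiset in a totally ordered universe, and let $t\ge1$. Draw $Z\in\{0,\dots,2\kappa\}$ with $\PP\{Z=z\}\propto e^{-\eps_0|z-\kappa|}$. The \emph{slice} consists of the first $t$ elements of $E$. The \emph{remainder} is $E$ without its first $t+Z$ elements. If $E$ is too short, we take or delete all that there are.
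\end{definition}

The slice and the remainder make sense for any integer value $Z\ge0$.

\begin{lemma}
\label{lem:slice}
Fix a sequence of stages. Each stage applies a stable map to the previous remainder (at first, to the input), followed by a buffered slicing. Let $\mathbf Z$ be the vector of independent noise variables. For inputs $D\preceq D'$ there is a map $\sigma$ on noise vectors with the following properties.
\begin{enumerate}
\item[(a)] The laws of $\mathbf Z$ and $\sigma(\mathbf Z)$ are $1$-close.
\item[(b)] For every $\mathbf z$, run the stages on $D$ with noise $\mathbf z$ and on $D'$ with noise $\sigma(\mathbf z)$. Then corresponding remainders are related by $\preceq$, and so are their images under the stable maps.
\item[(c)] In these two runs at most one pair of slices differs, and it differs by one insertion and at most one deletion.
\end{enumerate}
\end{lemma}

\begin{proof}
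Deleting a fixed number of initial elements is a stable map. So if both inputs are run with the same $\mathbf z$, the multisets to be sliced satisfy $E\preceq E'$ at every stage. If all slices agree, put $\sigma(\mathbf z)=\mathbf z$.

Otherwise let $r$ be the first stage at which the slices differ, and let $\sigma$ add one to coordinate $r$. At this stage the additional element of $E'$ is among its first $t$ elements. Hence the slices differ as in (c). Also, deleting the first $t+z_r+1$ elements of $E'$ leaves the same multiset as deleting the first $t+z_r$ elements of $E$. From then on the two runs coincide. This proves (b) and (c).

A slice does not depend on the noise of its own stage. So the coordinates $z_1,\dots,z_{r-1}$, which $\sigma$ leaves unchanged, determine whether $r$ is the first stage with different slices. Generate $\mathbf Z$ and $\sigma(\mathbf Z)$ one coordinate at a time. Their conditional laws differ at no more than one step, where they are the laws of $Z$ and $Z+1$. These have likelihood ratio at most $e^{\eps_0}$ on their common support, and each has mass at most $e^{-\eps_0\kappa}\le\delta_0$ outside it. Lemma~\ref{lem:comp} gives (a).
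\end{proof}

Now regard the domain as the first leaves, from left to right, of a complete binary tree. Every node counts as its own ancestor, and $\lca$ denotes the lowest common ancestor. For a multiset $D$ of leaves $z_1\le\dots\le z_p$, define the multiset of nodes
\[
W_t(D)=\{\lca(z_j,z_{j+t}):1\le j\le p-t\}.
\]
Let $\md(u)$ be the rightmost leaf below the left child of $u$, and let $\md(u)=u$ if $u$ is a leaf.

\begin{lemma}
\label{lem:window}
The map $W_t$ is stable. For every $u\in W_t(D)$, the leaf $\md(u)$ is an interior point of $D$. If all multiplicities in $W_t(D)$ are less than $t$, then all its nodes lie on one root-to-leaf path.
\end{lemma}

\begin{proof}
Let $w(u)$ be the number of points of $D$ below $u$. These points are consecutive in sorted order. So exactly $(w(u)-t)_+$ elements of $W_t(D)$ lie in the subtree of $u$, and the multiplicity of $u$ is
\begin{equation}
\label{eq:mult}
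(w(u)-t)_+-\sum_{v\text{ a child of }u}(w(v)-t)_+ .
\end{equation}
Inserting a point raises $(w(u)-t)_+$ by one exactly at those of its ancestors that had $w(u)\ge t$. These ancestors, if there are any, form a path that starts at the root. By \eqref{eq:mult}, the multiplicity rises by one at the last node of this path and changes nowhere else. Thus $W_t$ is stable.

A node of $W_t(D)$ either is a point of $D$ or has points of $D$ below both children. This gives the second claim.

Finally, suppose two nodes of $W_t(D)$ do not lie on a common root-to-leaf path. Then both children of their lowest common ancestor $u$ have more than $t$ points below them, and \eqref{eq:mult} shows that $u$ has multiplicity $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ip}]
Let $t=6\kappa$, $m_0=m$, and $m_{i+1}=\lceil\log m_i\rceil+1$. Layer $i$ has domain $\{0,\dots,m_i-1\}$ and a tree of height $\lceil\log m_i\rceil$. The depths in this tree form the domain of layer $i+1$. Since $\log(a+3)\le\log a+1$ for $a\ge3$, induction gives $m_i\le\log^{(i)}m+3$ for $1\le i\le L$. In particular $m_L\le1/\delta+3$.

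\medskip\noindent\textbf{Algorithm.} Let $D_0$ be the input.
\begin{enumerate}
\item For $i=0,\dots,L-1$, form $N_i=W_t(D_i)$. Order nodes by increasing depth, breaking ties from left to right. Apply a buffered slicing of size $t$ to $N_i$, giving the \emph{shallow slice} $S_i$. Apply another to the remainder in the reverse order, giving the \emph{deep slice} $S_i'$. Let $D_{i+1}$ be the multiset of depths of the nodes that remain.

\item Run \Scan{} with $T=3\kappa$ on the largest multiplicities of $N_0,\dots,N_{L-1}$. Let $I$ be the layer returned, with $I=L$ if the result is $\bot$.

\item If $I<L$, set $y_I=\md(\Pick(N_I))$. If $I=L$, let $y_L$ be the result of \Scan{} with $T=\kappa$ on the counts $|\{z\in D_L:z\le y\}|$, for $y=0,\dots,m_L-1$.

\item For $i=I-1,\dots,0$, do the following. Replace each node of $S_i'$ by its ancestor at depth $y_{i+1}$, leaving it unchanged if there is none. Let $v$ be the result of \Pick{} on this multiset. Each $u\in S_i$ then votes for
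\[
\begin{cases}
\text{the rightmost leaf below }v&\text{if }v\text{ is in the left subtree of }u,\\
\text{the leftmost leaf below }v&\text{if }v\text{ is in the right subtree of }u,\\
\md(v)&\text{otherwise.}
\end{cases}
\]
Let $y_i$ be the result of \Pick{} on the votes.
\end{enumerate}
The output is $y_0$. If a call in step 3 or 4 returns $\bot$, or some $y_i$ is outside its domain, the output is $\bot$. The running time is clearly polynomial.

\medskip\noindent\textbf{Correctness.} Suppose $|D_0|\ge n_0$. Each layer loses at most $t+2(t+2\kappa)=22\kappa$ elements. So all slices have $t$ elements, and $|D_i|\ge2\kappa$ for all $i\le L$. We show by downward induction that $y_i$ is an interior point of $D_i$.

If $I<L$, then $N_I$ has a multiplicity above $2\kappa$ by \eqref{eq:scan}. Thus \Pick{} returns a member of $N_I$, and Lemma~\ref{lem:window} applies. If $I=L$, the last query in step 3 is at least $2\kappa$, so some $y_L$ is returned. By \eqref{eq:scan}, at least one point of $D_L$ is at most $y_L$, and fewer than $2\kappa$ points are smaller than $y_L$. Hence $y_L$ is an interior point.

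Now let $i<I$. All multiplicities in $N_i$ are below $4\kappa<t$, so $N_i$ lies on one path. Since $y_{i+1}$ is an interior point of $D_{i+1}$, the nodes of $S_i$ have depth at most $y_{i+1}$ and the nodes of $S_i'$ have depth at least $y_{i+1}$. All $t$ nodes of $S_i'$ therefore have the same ancestor at that depth, and \Pick{} returns it as $v$. There is a point of $D_i$ below $v$, and every $u\in S_i$ is an ancestor of $v$.

If $u=v$, the vote of $u$ is an interior point by Lemma~\ref{lem:window}. If $v$ is in the left subtree of $u$, the vote lies between a data point below $v$ and a data point in the right subtree of $u$. The remaining case is symmetric. So every vote is an interior point. There are $6\kappa$ votes and at most three distinct values, so \Pick{} returns one of them.

\medskip\noindent\textbf{Privacy.} Let $D\preceq D'$, and apply Lemma~\ref{lem:slice} to step 1. Fix $\mathbf z$, and compare steps 2--4 of the runs $(D,\mathbf z)$ and $(D',\sigma(\mathbf z))$. After any common history of results, the next two query lists differ by at most one in each entry. Lemma~\ref{lem:scan} applies to every call, because $L\le n$, $m_L\le1/\delta+3$, and \Pick{} receives at most $n$ elements.

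Each slice is read by at most one call. So the query lists are identical except in three calls: the one in step 2, the one in step 3, and the one that reads the differing slice. By Lemma~\ref{lem:comp} the outputs are $3$-close, and this remains true after averaging over $\mathbf z\sim\mathbf Z$. By Lemma~\ref{lem:slice}(a), the outputs of $(D',\sigma(\mathbf Z))$ and $(D',\mathbf Z)$ are $1$-close. Hence the outputs on $D$ and $D'$ are $4$-close.
\end{proof}

The second theorem shows that a whole monotone function costs no more than one interior point.

\begin{theorem}
\label{th:iso}
For every admissible loss there is an $(\eps,\delta)$-private algorithm for isotonic regression whose excess risk is $O(\min\{1,\Delta/n\})$ on every data set, with probability one. It runs in time polynomial in $n$ and $\log m$.
\end{theorem}

\begin{proof}
The algorithm is given in Section~\ref{sec:methods} and analyzed in Appendix~\ref{app:upper}.
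\end{proof}

The third theorem gives the matching lower bounds. Its first part is the recursive construction of Bun et al.\ \cite{bnsv}, run with repeated points. We claim no novelty for that argument and include it to obtain the dependence on $L$.

\begin{theorem}
\label{th:lower}
Suppose $1/m\le\delta\le\min\{n^{-2},2^{-24}\}$.
\begin{enumerate}
\item[(a)] If $n\le\Delta/32$, every $(\eps,\delta)$-private algorithm has an input of $n$ points on which it finds an interior point with probability at most $1/16$.
\item[(b)] For the absolute loss and for the squared loss, every $(\eps,\delta)$-private algorithm for isotonic regression has expected excess risk $\Omega(\min\{1,\Delta/n\})$ on some data set with labels in $\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
In the range of Theorem~\ref{th:lower}, the interior point problem has sample complexity $\Theta(L\log(1/\delta)/\eps)$. The minimax excess risk of isotonic regression with absolute or squared loss is
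\[
\Theta\left(\min\left\{1,\frac{L\log(1/\delta)}{\eps n}\right\}\right).
\]
\end{corollary}

\section{Private Regression Methods}
\label{sec:methods}

Any function has excess risk at most one, so we may output a constant when $n<n_0$. Assume from now on that $n\ge n_0$. The algorithm has two parts. It first reduces the domain to $O(n)$ bins, and then chooses the level sets of the function as unions of bins.

\medskip\noindent\textbf{Binning.} Apply $n$ consecutive buffered slicings of size $n_0$ to the multiset of the $x_i$, in increasing order. Run the algorithm of Theorem~\ref{th:ip} on each slice, and call the outputs other than $\bot$ \emph{cuts}. Each distinct cut is a bin on its own, and so is each maximal interval of $X$ that contains no cut. Number the bins $1,\dots,B$ from left to right, so that $B\le2n+1$. Let $b(x)$ be the bin of $x$.

\begin{lemma}
\label{lem:bins}
Every bin that is not a cut contains fewer than $2n_0+2\kappa$ records. On inputs that differ by one insertion, the laws of the bins are $9$-close.
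\end{lemma}

\begin{proof}
In sorted order, the first slice starts at the first record, and consecutive slices start at most $n_0+2\kappa$ positions apart until the data run out. So any $2n_0+2\kappa$ consecutive records contain a full slice, and the interval that they span contains a cut.

Under the coupling of Lemma~\ref{lem:slice}, at most one slice changes, by at most a deletion and an insertion. This costs $4+4$ by Theorem~\ref{th:ip}, and the change of noise costs $1$.
\end{proof}

\noindent\textbf{Level sets.} We use the classical decomposition of a convex loss into threshold problems; see \cite{jmz} for an account. For each \emph{level} $j=1,\dots,n$ and each $U\subseteq X$, put
\[
g_i(j)=n\left(\ell\big(\tfrac jn,y_i\big)-\ell\big(\tfrac{j-1}n,y_i\big)\right),\qquad
H_j(U)=\sum_{i:\,x_i\in U}g_i(j).
\]
Admissibility gives $|g_i(j)|\le1$ and shows that $g_i(j)$ is nondecreasing in $j$. If $f$ takes values in $\{0,1/n,\dots,1\}$, a telescoping sum gives
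\begin{equation}
\label{eq:levels}
\sum_i\ell(f(x_i),y_i)=\sum_i\ell(0,y_i)+\frac1n\sum_{j=1}^nH_j(\{f\ge j/n\}).
\end{equation}
For a \emph{boundary} $s\in\{0,\dots,B\}$, write $H_j(s)=H_j(\{x:b(x)>s\})$, and define its \emph{gap}
\[
G_j(s)=H_j(s)-\min_{s'}H_j(s').
\]
We need a nondecreasing sequence of boundaries with a small gap at every level.

\medskip\noindent\textbf{Sweep.} Set $a_1=1$. While $a_r\le n$, perform round $r$ as follows.
\begin{enumerate}
\item[(i)] Run \Scan{} with $T=-2\kappa$ on $-G_{a_r}(s)$, for $s=B,B-1,\dots,0$. Let $c_r$ be the boundary returned. There always is one, because some gap is zero.
\item[(ii)] Run \Scan{} with $T=8\kappa$ on $G_j(c_r)$, for $j=a_r+1,\dots,n$. Let $a_{r+1}$ be the level returned, or $n+1$ if the result is $\bot$. Set $s_j=c_r$ for $a_r\le j<a_{r+1}$.
\end{enumerate}
The output is
\[
\hat f(x)=\frac1n\,\big|\{j:b(x)>s_j\}\big| ,
\]
which is nondecreasing in $x$. In words, each round takes the rightmost boundary that is nearly optimal and keeps it until it is clearly suboptimal. There may be many rounds, and each of them reads all the data. However, convexity forces the nearly optimal boundaries to move steadily to the right, so that a given record matters only while they pass over it.

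\begin{lemma}
\label{lem:sweep}
For any fixed bins, the sweep always produces $s_1\le\dots\le s_n$ with $G_j(s_j)<9\kappa$ for all $j$. On inputs that differ by one insertion, its outputs are $8$-close.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. Lemmas~\ref{lem:bins} and~\ref{lem:sweep} give a guarantee at every level separately. Call $U\subseteq X$ an \emph{upper set} if it has the form $\{x:x\ge x_0\}$. An upper set differs from one of the sets $\{x:b(x)>s\}$ only inside a single bin that is not a cut. Since $\{\hat f\ge j/n\}=\{x:b(x)>s_j\}$, we obtain for all $j$
\begin{equation}
\label{eq:alllevels}
H_j(\{\hat f\ge j/n\})-\min_{U\text{ upper}}H_j(U)\ \le\ 9\kappa+2n_0+2\kappa\ \le\ 59\kappa L .
\end{equation}

\begin{remark}
The binning step does not need convexity. Making a monotone function constant on each bin changes a $1$-Lipschitz total loss by at most $2n_0+2\kappa$, because the oscillations over the bins sum to at most one. We can therefore replace the sweep by the algorithm of \cite{gkkm}, run on the bins with privacy parameter $16\eps_0$. The bound quoted in the introduction then gives expected excess risk $O((\Delta+\eps^{-1}\log^3n)/n)$ for every $1$-Lipschitz loss.
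\end{remark}

\section{Results for Calibration and Learning}
\label{sec:further}

In this section labels are in $\{0,1\}$. The bounds are trivial for $n<n_0$, so we again assume $n\ge n_0$.

\medskip\noindent\textbf{Calibration.} Let $x_i$ be the score that a fixed classifier gives to record $i$. For $\theta\in[0,1)$, the cost-sensitive loss of a predicted probability $a$ is
\[
\ell_\theta(a,y)=\theta\,\mathbf 1\{a>\theta,\ y=0\}+(1-\theta)\,\mathbf 1\{a\le\theta,\ y=1\}.
\]
Mixtures of these losses give the usual proper scoring rules \cite{schervish}.

\begin{corollary}
The function $\hat f$ computed for the squared loss has excess risk $O(\Delta/n)$ simultaneously for all the losses $\ell_\theta$, and hence for every probability mixture of them.
\end{corollary}

\begin{proof}
We have $\ell_\theta(a,y)=(1-\theta)y+(\theta-y)\mathbf 1\{a>\theta\}$. Let $j=\lfloor\theta n\rfloor+1$. Then $\{\hat f>\theta\}=\{\hat f\ge j/n\}$, and $g_i(j)=(j-\frac12)/n-y_i$ is within $1/(2n)$ of $\theta-y_i$. Now apply \eqref{eq:alllevels}.
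\end{proof}

\noindent\textbf{Learning.} The next corollary removes the second factor of $\log(1/\delta)$ from the bounds of \cite{clnss} for thresholds and boxes. The reduction from boxes to interior points follows \cite{ss,clnss}.

\begin{corollary}
Given $n$ independent examples, there are polynomial-time, proper, $(\eps,\delta)$-private learners with the following guarantees, each holding with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] For thresholds on $X$, the error exceeds that of the best threshold by $O\big(\Delta/n+\sqrt{\log(2/\beta)/n}\big)$. In the realizable case the error is $O((\Delta+\log(1/\beta))/n)$.
\item[(b)] For axis-parallel boxes in $X^d$, in the realizable case, the error is $O((d\Delta+\log(1/\beta))/n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For the absolute loss $g_i(j)=1-2y_i$. Thus $H_1(U)$ is the number of mistakes of $U$ minus the number of positive examples. By \eqref{eq:alllevels}, the threshold $\{\hat f\ge1/n\}$ makes $O(\Delta)$ more training mistakes than the best one.

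(b) Run \Scan{} with $T=2d(n_0+2\kappa)+\kappa$ on a single query, the number of positive examples. If it does not fire, output the empty box. Otherwise apply $2d$ consecutive buffered slicings of size $n_0$ to the positive examples, ordered by each coordinate in each direction, with ties broken lexicographically. All slices are full. Place each face of the box at an interior point of the corresponding coordinate of its slice. The box lies inside the target and contains the last remainder. In both cases there are $O(d\Delta)$ training mistakes. As in Lemma~\ref{lem:bins}, one insertion leaves the outputs $(1+9)$-close.

The claims now follow from the standard bounds for a class of VC dimension $v$ \cite{ab}. With probability $1-\beta$, uniformly over the class, true and empirical errors differ by $O(\sqrt{(v+\log(1/\beta))/n})$. Likewise, the true error is at most twice the empirical error plus $O((v\log n+\log(1/\beta))/n)$. Here $v=1$ or $v\le2d$, and $\ln n\le\Delta$.
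\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined, up to universal constants, the sample complexity of the interior point problem and the minimax excess risk of isotonic regression under approximate differential privacy. Both are governed by $L\log(1/\delta)/\eps$. The algorithms run in polynomial time and meet their bounds with probability one. In both of them a record influences only a constant number of private steps, however many steps there are.

Several questions remain. For non-convex Lipschitz losses our bound has an additional term of order $\log^3 n/(\eps n)$, and we do not know whether any such term is needed. We have not treated partially ordered domains. Finally, we made no attempt to reduce the constants, and this would be necessary before the methods are used in practice.

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Proofs for the Privacy Tools}
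\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We use the following result of Kairouz, Oh and Viswanath \cite{kov}; see also \cite{mv}. There is a fixed $(\eps_0,\delta_0)$-indistinguishable pair $R_0,R_1$ such that every $(\eps_0,\delta_0)$-indistinguishable pair is the image of $(R_0,R_1)$ under one randomized map.

Consider a simulator that knows both processes and is given $k$ independent samples, all from $R_0$ or all from $R_1$. When the two laws of the next step are equal, it draws the step itself. When they differ, it applies the corresponding map to an unused sample. By hypothesis it never needs more than $k$ samples. It therefore reproduces the first process from $R_0$ and the second from $R_1$. Basic composition and post-processing show that the transcripts are $(k\eps_0,k\delta_0)$-indistinguishable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Delete the queries that are at most $T-\kappa$ in both lists. By \eqref{eq:scan} this changes neither output, and at most $5/\delta$ noise variables remain.

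Suppose first that the noise is not conditioned. If a noise vector gives output $i$ on $q$, then adding $1$ to $\nu_0$ and $2$ to $\nu_i$ gives output $i$ on $q'$. For the output $\bot$ it suffices to add $1$ to $\nu_0$. These translations change the density by a factor of at most $e^{\eps_0}$. By symmetry the outputs are $(\eps_0,0)$-indistinguishable.

Conditioning changes each output law by at most $\eta=(5/\delta)e^{-\eps_0\kappa/6}\le\delta_0/3$ in total variation. The resulting additive error is at most $(1+e^{\eps_0})\eta\le\delta_0$.
\end{proof}

\subsection{Upper Bound Proof}
\label{app:upper}

We first prove Lemma~\ref{lem:sweep}. For $s\le s'$,
\begin{equation}
\label{eq:mono}
G_j(s)-G_j(s')=\sum_{i:\,s<b(x_i)\le s'}g_i(j)\quad\text{is nondecreasing in }j.
\end{equation}
Consequently, if $G_a(s^*)=0$, then
\begin{equation}
\label{eq:super}
G_j(s)\ge G_a(s)+G_j(s^*)\qquad\text{if }(s\le s^*,\ j\ge a)\ \text{ or }\ (s\ge s^*,\ j\le a).
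\end{equation}

\subsubsection*{Accuracy Part}

Fix a complete run that has positive probability, and let $R$ be its number of rounds. By \eqref{eq:scan}, step (i) gives
\begin{equation}
\label{eq:stepi}
G_{a_r}(c_r)<3\kappa,\qquad G_{a_r}(s)>\kappa\quad\text{for all }s>c_r,
\end{equation}
and step (ii) gives
\begin{equation}
\label{eq:stepii}
G_j(c_r)<9\kappa\quad\text{for }a_r<j<a_{r+1},\qquad G_{a_{r+1}}(c_r)>7\kappa\quad\text{if }r<R.
\end{equation}
In particular $G_j(s_j)<9\kappa$ for every $j$. Choose $s_r^*$ with $G_{a_r}(s_r^*)=0$. By \eqref{eq:stepi} we have $s_r^*\le c_r$. We claim three further inequalities:
\begin{align}
G_j(s)&>4\kappa &&\text{for }r<R,\ s\le c_r,\ j\ge a_{r+1};\label{eq:A}\\
G_j(s)&>(h+1)\kappa &&\text{for }h\ge0,\ r+h\le R,\ s>c_{r+h},\ j\le a_r;\label{eq:B}\\
G_{a_{r+2}}(c_r)&>11\kappa &&\text{for }r+2\le R.\label{eq:C}
\end{align}

For \eqref{eq:A}, let $s\le c_r$. By \eqref{eq:mono}, \eqref{eq:stepi} and \eqref{eq:stepii},
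\[
G_{a_{r+1}}(s)\ge G_{a_{r+1}}(c_r)+G_{a_r}(s)-G_{a_r}(c_r)>7\kappa-3\kappa.
\]
It follows that
\begin{equation}
\label{eq:order}
c_r<s^*_{r+1}\le c_{r+1},
\end{equation}
so the sequence $s_j$ is nondecreasing. Applying \eqref{eq:super} with $a=a_{r+1}$ extends the bound to all $j\ge a_{r+1}$.

For \eqref{eq:B}, apply \eqref{eq:super} with $a=a_{r+h}$ and use \eqref{eq:stepi}. This gives $G_j(s)>\kappa+G_j(s^*_{r+h})$, which settles $h=0$. For $h\ge1$ we have $s^*_{r+h}>c_{r+h-1}$ by \eqref{eq:order}, and induction on $h$ finishes the argument.

For \eqref{eq:C}, combine \eqref{eq:super}, \eqref{eq:stepii} and \eqref{eq:A}:
\[
G_{a_{r+2}}(c_r)\ge G_{a_{r+1}}(c_r)+G_{a_{r+2}}(s^*_{r+1})>7\kappa+4\kappa .
\]

\subsubsection*{Privacy Part}

Consider two data sets that differ by the insertion of a record in bin $p$. Let $H,G$ belong to one of them and $H',G'$ to the other. Nothing below depends on which data set is the larger. Call a boundary $s$ \emph{left} if $s<p$ and \emph{right} otherwise. At each level, $H_j'-H_j$ is constant on each side, and the two constants differ by at most one. This has two consequences.
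\begin{itemize}
\item We have $|G_j'(s)-G_j(s)|\le1$ for all $j$ and $s$. Each call has at most $2n+2\le4/\delta$ queries, so Lemma~\ref{lem:scan} applies after every history.
\item If $G_j(s)>1$ for all $s$ on one side, then $H_j$ and $H_j'$ both attain their minima on the other side. Hence $G_j'=G_j$ on that other side.
\end{itemize}

Fix a complete run that has positive probability for $G$. Let $r_0$ be the first round with $c_{r_0}\ge p$, or $r_0=R+1$ if there is none. We show that outside the rounds $r_0-3,\dots,r_0$, both calls have the same conditional law for $G$ and $G'$.

Let $r>r_0$. This round queries only levels $j\ge a_{r_0+1}$. At these levels \eqref{eq:A} gives $G_j(s)>4\kappa$, and hence $G_j'(s)>3\kappa$, for every left boundary $s$. So no left boundary can fire in step (i) for either data set, and $G_j'=G_j$ on the right. Step (i) therefore has the same law. Step (ii) has the same queries, because $c_r$ is a right boundary.

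Let $r\le r_0-4$. Then $r+3\le R$ and $c_{r+3}<p$. By \eqref{eq:B}, every right boundary $s$ satisfies
\[
G_{a_r}(s)>4\kappa,\qquad G_j(s)>\kappa\ge1\quad\text{for all }j\le a_{r+3}.
\]
So no right boundary can fire in step (i) for either data set, and $G_j'=G_j$ on the left for all $j\le a_{r+3}$. Step (i) therefore has the same law. In step (ii) the boundary $c_r$ is left, so the two query lists agree up to level $a_{r+2}$. By \eqref{eq:C} the query at that level always fires. Later queries are never reached, and step (ii) has the same law.

At most four rounds, and hence eight calls, remain. Lemma~\ref{lem:comp} shows that the transcripts are $8$-close. This proves Lemma~\ref{lem:sweep}.

\subsubsection*{Completing the Proof of Theorem~\ref{th:iso}}

By Lemmas~\ref{lem:bins} and~\ref{lem:sweep} and composition, one insertion leaves the outputs $17$-close. A replacement leaves them $34$-close, so the algorithm is $(\eps,\delta)$-private.

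Round an optimal function down to multiples of $1/n$. This preserves monotonicity and adds at most one to the total loss. The level sets of the rounded function are upper sets. By \eqref{eq:levels} and \eqref{eq:alllevels}, the total loss of $\hat f$ exceeds the optimum by at most $59\kappa L+1=O(\Delta)$. The algorithm finds $n$ interior points and works with an $n\times(B+1)$ table of gaps, so it runs in polynomial time. \qed

\subsection{Lower Bound Proof}
\label{app:lower}

Call an algorithm $A$ \emph{group private} if, whenever $D'$ arises from $D$ by replacing $j$ points,
\begin{equation}
\label{eq:group}
\PP\{A(D)\in E\}\le e^{2j\eps}\big(\PP\{A(D')\in E\}+2j\delta\big)\quad\text{for every event }E.
\end{equation}
Iterating the definition of privacy shows that every $(\eps,\delta)$-private algorithm is group private. This remains true if the algorithm is preceded by a map that turns one replacement into at most two.

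Let $k=\lfloor\ln(1/\delta)/(8\eps)\rfloor$ and $K=\lceil L/2\rceil k$. The assumptions of Theorem~\ref{th:lower} give $k\ge2$ and $K\ge\Delta/32$.

\begin{lemma}
\label{lem:hard}
Let $1\le N\le\min\{n,K\}$. There is a distribution on multisets of $N$ points in $\{0,\dots,m-2\}$ under which every group private algorithm finds an interior point with probability at most $1/16$.
\end{lemma}

\begin{proof}
Write $N=k_1+\dots+k_R$ with $1\le k_r\le k$ and $R\le\lceil L/2\rceil$. Let $q=\lfloor1/\delta\rfloor-1$, $\mu_1=q$, and $\mu_{r+1}=q^{\mu_r}$. Since $e^{2k\eps}\le\delta^{-1/4}$ and $1/q\le2\delta$,
\[
\eta_r:=e^{2k_r\eps}\big(1/q+2k_r\delta\big)\le4k_r\delta^{3/4}.
\]
We construct by induction a distribution on multisets of $k_1+\dots+k_r$ points in $\{0,\dots,\mu_r-1\}$ under which every group private algorithm succeeds with probability at most $\eta_1+\dots+\eta_r$.

For $r=1$, take $k_1$ copies of a uniformly random element. The algorithm must output this element. Comparing with a fixed input in \eqref{eq:group} bounds its chance by $\eta_1$.

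For the inductive step, identify $\{0,\dots,\mu_{r+1}-1\}$ with the strings of $\mu_r$ digits in base $q$. Draw a multiset $D$ from the previous distribution, and independently draw a uniform string $w$. For each $z\in D$, take the string that consists of the first $z$ digits of $w$ followed by zeros. Add $k_{r+1}$ copies of $w$.

Let $A$ be group private on such inputs. Define an algorithm $A'$ that, given $D$, performs this construction, runs $A$, and returns the length of the longest common prefix of $w$ and the output of $A$. Then $A'$ is group private. All the constructed strings share the first $\min D$ digits of $w$, and so does any interior point. Hence, if $A$ succeeds, either $A'$ succeeds or the output of $A$ agrees with $w$ in digit number $\max D+1$.

If the copies of $w$ are replaced by the zero string, then, given $D$, the input of $A$ is independent of that digit. Agreement then has probability at most $1/q$. Applying \eqref{eq:group} for each $D$ and $w$ and averaging shows that, on the true input, agreement has probability at most $\eta_{r+1}$. This completes the induction.

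The final success probability is at most $4N\delta^{3/4}\le4\delta^{1/4}\le1/16$. It remains to check the size of the domain. We have $\mu_{r+1}\le2^{\mu_r^2}\le2^{2^{\mu_r}}$. Since $2R-2\le L-1$, the definition of $L$ and the assumption $m\ge1/\delta$ give $\log^{(2R-2)}m\ge1/\delta>\mu_1$. Hence $\mu_R<m$.
\end{proof}

Part (a) of Theorem~\ref{th:lower} is the case $N=n$.

For part (b), let $N$ be the largest even number that is at most $\min\{n,K\}$. Given points $z_1\le\dots\le z_N$ in $\{0,\dots,m-2\}$, form the records
\[
(z_i,0)\ \text{ for }i\le N/2,\qquad(z_i+1,1)\ \text{ for }i>N/2,
\]
and add $n-N$ copies of $(0,0)$. The function $\mathbf 1\{x>z_{N/2}\}$ has zero loss on these records. Replacing one point replaces at most two records, because at most one other point moves between the two halves.

Run a private regression algorithm on the records to obtain $f$. Output the largest $y$ with $f(y)<1/2$, or $y=-1$ if there is none. This procedure is group private. If $y<z_1$, then $f\ge1/2$ on all records of the lower half. If $y>z_N$, then $f<1/2$ on all records of the upper half. In both cases $N/2$ records each have loss at least $1/8$. By Lemma~\ref{lem:hard}, one of the two cases occurs with probability at least $15/16$. So on some data set the expected excess risk is at least
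\[
\frac{15}{16}\cdot\frac{N}{16n}=\Omega(\min\{1,\Delta/n\}).
\]
This proves Theorem~\ref{th:lower}. \qed

\end{document}
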